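# A Short Convergence Proof of the Proximal Gradient Method for Strongly Convex Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yimer, Kumam and Gebrie proposed an inertial proximal gradient method for minimizing a strongly convex function with Lipschitz gradient over the solution set of a consistent split problem in Hilbert spaces. The split problem involves finitely many demiclosed demimetric mappings and proper, convex, lower semicontinuous functions. We give a short, self-contained proof of their strong convergence theorem, under their assumptions and with one misprinted sign in the algorithm corrected. The proof needs no prior bound on the iterates, no recursion for their squared distance to the solution, no auxiliary lemma on real sequences, and no division into cases.

**Keywords:** bilevel problem; demimetric mapping; proximal method; inertial method; strong convergence

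## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces linked by a bounded linear operator $A:H_1\to H_2$. We study the *bilevel optimization problem*

$$\min h(x)\quad\text{s.t. } x\in\Omega:=\Big\{x\in\bigcap_{i=1}^N \operatorname{Fix}U_i:\ Ax\in\bigcap_{j=1}^M\arg\min g_j\Big\}. \tag{1}$$

Here $h$ is strongly convex with Lipschitz gradient, the $U_i$ are demimetric and demiclosed, the $g_j$ are proper, convex and lower semicontinuous, and $\Omega\neq\emptyset$.

Yimer, Kumam and Gebrie [1] treated (1) by combining the self-adaptive step size of López et al. [2], inertia in the sense of Polyak [3], and a gradient step of viscosity type [4] with weights $\alpha_n\to0$, $\sum\alpha_n=\infty$. Their main result [1] (Theorem 1) says that, under the parameter conditions recalled in Section 3, the iterates $x_n$ converge strongly to the solution $\bar x$. They first bound the iterates and then derive recursions for $\|x_n-\bar x\|^2$. Finally they treat two cases, using the lemma of Xu [5] in one and the lemma of Maingé [6] in the other.

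Several ways of shortening such arguments are known. Saejung and Yotkaew [7] and He and Yang [8] move the two cases into a lemma on real sequences. Aoyama and Kohsaka [9] prove an abstract theorem for sequences of quasinonexpansive mappings, and the short proofs of Aoyama [10] are reductions to theorems of that kind. Barros et al. [11] use another scalar lemma for Halpern's iteration in finite dimensions. The closest technique we know comes from work on split fixed point problems; see Wang [12] and Wang and Xu [13]. It avoids cases by dividing the descent term by $\alpha_n$, placing it in the error term of Xu's lemma, and examining a subsequence on which that term approaches its upper limit. Applied to (1), it still requires the prior bound, the squared recursion with its inertial cross terms, and Xu's lemma.

In this paper, we remove these three stages. For each $r>0$ we find $c>0$ such that

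$$\|x_{n+1}-\bar x\|\le\max\{r,\ \|x_n-\bar x\|-c\alpha_n\}\quad\text{for all large } n,$$

and convergence follows at once. The simplification comes from leaving the distance unsquared. Wherever this estimate fails, we obtain an inequality, (9) below, whose right-hand side is bounded independently of the iterates. That one inequality yields boundedness, vanishing residuals and the final contradiction.

The ingredients have precedents. Division of the descent term by $\alpha_n$ is borrowed from the technique just described. Descent outside a ball is a classical argument for step sizes with divergent sum; compare Fukushima [14] and Yamada and Ogura [15]. Our Lemma 1 is a strong quasinonexpansiveness property of the kind used in [9]. Its two estimates are standard [1,2], and we prove them in full.

## 2. Preliminary

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. A mapping $T:H\to H$ is called:

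(a) *firmly nonexpansive* if

$$\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle,\quad\forall x,y\in H; \tag{2}$$

(b) *$\omega$-demimetric*, where $\omega<1$, if $\operatorname{Fix}T\ne\emptyset$ and

$$\langle x-v,x-Tx\rangle\ge\frac{1-\omega}{2}\|x-Tx\|^2,\quad\forall x\in H,\ \forall v\in\operatorname{Fix}T; \tag{3}$$

(c) *demiclosed* if $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$ imply $Tv=v$.

In (b), $\operatorname{Fix}T$ is exactly the set of points $v$ satisfying the inequality in (3) for all $x$, as the choice $x=v$ shows. It is therefore closed and convex.

We use the following textbook facts [16].

- If $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous and $\lambda>0$, put $\operatorname{prox}_{\lambda g}(x)=\arg\min_y\{g(y)+\frac1{2\lambda}\|x-y\|^2\}$. Then $I-\operatorname{prox}_{\lambda g}$ is firmly nonexpansive, and its zero set is the closed convex set $\arg\min g$.
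- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. A point $v\in C$ equals $P_Cx$ if and only if $\langle x-v,q-v\rangle\le0$ for all $q\in C$.
- A point $v\in C$ minimizes a differentiable convex function $h$ over $C$ if and only if $\langle\nabla h(v),q-v\rangle\ge0$ for all $q\in C$.

## 3. Main Results

We first recall the hypotheses and the algorithm of [1].

**Assumption 1.** The set $\Omega$ is nonempty, and:

- **A1.** $A:H_1\to H_2$ is a nonzero bounded linear operator.
- **A2.** $h:H_1\to\mathbb R$ is convex and differentiable, $\nabla h$ is $L_h$-Lipschitz, and there is $\sigma>0$ with $\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$.
- **A3.** $U_i:H_1\to H_1$ is $\omega_i$-demimetric and demiclosed for $1\le i\le N$.
- **A4.** $g_j:H_2\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous for $1\le j\le M$.

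**Assumption 2.** The real parameters satisfy $\lambda>0$, $\theta\in[0,1)$, and:

- (C1) $0<\gamma<2\sigma/L_h^2$.
- (C2) $\liminf_n\zeta_n^{(i)}>0$ for each $i$, and $\sum_{i=1}^N\zeta_n^{(i)}=1$.
- (C3) $\liminf_n\delta_n^{(j)}>0$ for each $j$, and $\sum_{j=1}^M\delta_n^{(j)}=1$.
- (C4) $0<\liminf_n\beta_n\le\limsup_n\beta_n<\min_i(1-\omega_i)$.
- (C5) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- (C6) $0<\rho_n<4$ and $\liminf_n\rho_n(4-\rho_n)>0$.
- (C7) $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.

For each $j$, define

$$R_j=I-\operatorname{prox}_{\lambda g_j},\qquad l^{(j)}(x)=\tfrac12\|R_jAx\|^2,\qquad G_j=A^*R_jA.$$

The operator $G_j$ is written $\nabla l^{(j)}$ in [1]. That paper also assumes that $l^{(j)}$ is differentiable and that the weights in (C2) and (C3) have upper limits below $1$. We need neither assumption.

---

**Algorithm 1** ([1]). Choose $x_0,x_1\in H_1$. For $n\ge1$:

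**Step 1.** Pick $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$.

**Step 2.** $y_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 3.** $s_n=\sum_{i=1}^N\zeta_n^{(i)}\big((1-\beta_n)y_n+\beta_nU_iy_n\big)$.

**Step 4.** $z_n=s_n-\sum_{j=1}^M\delta_n^{(j)}\tau_n^{(j)}G_js_n$, where

$$\tau_n^{(j)}=\rho_n\frac{l^{(j)}(s_n)}{(\eta_n^{(j)})^2},\qquad\eta_n^{(j)}=\max\{1,\|G_js_n\|\}.$$

**Step 5.** $x_{n+1}=\alpha_n\big(y_n-\gamma\nabla h(y_n)\big)+(1-\alpha_n)z_n$.

---

**Remark 1.** Step 3 is printed in [1] with $-\beta_nU_i$, but the computation in Equation (14) there uses $+\beta_nU_i$. The correction is necessary. Take $H_1=H_2=\mathbb R$, $A=U_i=I$, $\omega_i=0$, $g_j=0$, $h(x)=\frac12(x-1)^2$, $\gamma=1$ and $\beta_n=\frac12$. The minus sign gives $s_n=z_n=0$ and $x_{n+1}=\alpha_n\to0$, whereas the solution is $1$.

Put $V=I-\gamma\nabla h$. Expanding the square and using A2 and (C1) gives

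$$\|Vx-Vy\|\le\mu\|x-y\|,\qquad\mu=\sqrt{1-2\gamma\sigma+\gamma^2L_h^2}<1. \tag{4}$$

Since $\Omega$ is nonempty, closed and convex, the contraction $P_\Omega V$ has a unique fixed point $\bar x$. By Section 2, $\bar x$ is the unique solution of (1), and $u:=V\bar x-\bar x$ satisfies

$$\langle u,q-\bar x\rangle\le0,\quad\forall q\in\Omega. \tag{5}$$

From now on, write

$$d_n=\|x_n-\bar x\|,\qquad t_n=\|y_n-\bar x\|,\qquad\Delta_n=t_n-\|z_n-\bar x\|.$$

**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $\Delta_n\ge0$ for all large $n$.*

*(ii) If $y_n\rightharpoonup q$ and $\Delta_n\to0$ along a subsequence, then $q\in\Omega$, and $z_n-y_n\to0$ along that subsequence.*

**Proof.** Put $b_n^{(j)}=l^{(j)}(s_n)/\eta_n^{(j)}$. Since $R_jA\bar x=0$, (2) gives $\langle G_js_n,s_n-\bar x\rangle\ge2l^{(j)}(s_n)$. Hence

$$\langle\tau_n^{(j)}G_js_n,s_n-\bar x\rangle\ge2\rho_n(b_n^{(j)})^2,\qquad\|\tau_n^{(j)}G_js_n\|\le\rho_nb_n^{(j)}. \tag{6}$$

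For large $n$, $s_n$ is a convex combination of the points $y_n-\beta_n(y_n-U_iy_n)$, and $z_n$ is a convex combination of the points $s_n-\tau_n^{(j)}G_js_n$. Use the convexity of $\|\cdot\|^2$, expand the squares, and apply (3) and (6), respectively:

$$\begin{aligned}
\|s_n-\bar x\|^2&\le t_n^2-\sum_{i=1}^N\zeta_n^{(i)}\beta_n(1-\omega_i-\beta_n)\|y_n-U_iy_n\|^2,\\
\|z_n-\bar x\|^2&\le\|s_n-\bar x\|^2-\sum_{j=1}^M\delta_n^{(j)}\rho_n(4-\rho_n)(b_n^{(j)})^2.
\end{aligned} \tag{7}$$

By (C2)–(C4) and (C6), the coefficients in both sums eventually exceed a positive constant. This proves (i).

For (ii), take all limits along the subsequence. There $t_n$ is bounded, so $t_n^2-\|z_n-\bar x\|^2\le2t_n\Delta_n\to0$. By (7), $y_n-U_iy_n\to0$ and $b_n^{(j)}\to0$ for all $i,j$. The first limit gives $s_n-y_n\to0$ and, by demiclosedness, $U_iq=q$. The second gives $z_n-s_n\to0$, by (6).

Since $s_n\rightharpoonup q$ and $G_j$ is Lipschitz, $\eta_n^{(j)}$ is bounded. Thus $l^{(j)}(s_n)=\eta_n^{(j)}b_n^{(j)}\to0$, that is, $R_jAs_n\to0$. As $As_n\rightharpoonup Aq$, passing to the limit in

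$$\|R_jAs_n-R_jAq\|^2\le\langle R_jAs_n-R_jAq,\ As_n-Aq\rangle$$

gives $R_jAq=0$. Hence $q\in\Omega$. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, the iterates $x_n$ of Algorithm 1 converge strongly to the unique solution $\bar x$ of (1).*

**Proof.** Fix $r>0$ and put $c=(1-\mu)r/3$. It suffices to prove that

$$d_{n+1}\le\max\{r,\ d_n-c\alpha_n\}\quad\text{for all large }n. \tag{8}$$

Indeed, since $\sum\alpha_n=\infty$ and $d_n\ge0$, (8) forces $d_n\le r$ for arbitrarily large $n$. It then keeps all later terms at most $r$, and $r$ is arbitrary.

Suppose that the inequality in (8) fails on an infinite set $J$ of indices. In the rest of the proof, $n\in J$. Discarding finitely many indices, we may assume $\Delta_n\ge0$ and $\varepsilon_n\le c\alpha_n$. Since $t_n\le d_n+\varepsilon_n$, we have

$$d_{n+1}>r\qquad\text{and}\qquad d_{n+1}>t_n-2c\alpha_n.$$

Step 5 reads

$$x_{n+1}-\bar x=\alpha_n(Vy_n-V\bar x)+(1-\alpha_n)(z_n-\bar x)+\alpha_nu.$$

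Take the inner product with the unit vector $e_n=(x_{n+1}-\bar x)/d_{n+1}$ and use (4):

$$t_n-2c\alpha_n<d_{n+1}\le\alpha_n\mu t_n+(1-\alpha_n)(t_n-\Delta_n)+\alpha_n\langle u,e_n\rangle.$$

Rearranging and dividing by $\alpha_n$, we get

$$(1-\mu)t_n+\frac{1-\alpha_n}{\alpha_n}\,\Delta_n<2c+\langle u,e_n\rangle. \tag{9}$$

Both terms on the left are nonnegative, and the right side is at most $2c+\|u\|$. Hence, along $J$, $y_n$ is bounded and $\Delta_n\to0$. Shrink $J$ so that $y_n\rightharpoonup q$. By Lemma 1 and the boundedness of $\nabla h(y_n)$, we have $q\in\Omega$ and

$$x_{n+1}-y_n=(1-\alpha_n)(z_n-y_n)-\alpha_n\gamma\nabla h(y_n)\to0.$$

Therefore $t_n-d_{n+1}\to0$ and, by (5), $\langle u,x_{n+1}-\bar x\rangle\to\langle u,q-\bar x\rangle\le0$. Since $d_{n+1}>r$, it follows that

$$\liminf_{n\in J}t_n\ge r\qquad\text{and}\qquad\limsup_{n\in J}\,\langle u,e_n\rangle\le0.$$

Now (9) gives $3c=(1-\mu)r\le2c$, a contradiction. $\square$

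The choice $H_1=H_2$, $N=M=1$, $A=U_1=I$, $\omega_1=0$, $\beta_n=\frac12$ and $\varepsilon_n=\theta_n\|x_n-x_{n-1}\|+\alpha_n^2$ recovers Corollary 1 of [1]:

**Corollary 1.** *Let $h$ satisfy A2, and let $g$ be proper, convex and lower semicontinuous on $H_1$ with $\arg\min g\ne\emptyset$. Put $R=I-\operatorname{prox}_{\lambda g}$ with $\lambda>0$. Assume (C1), (C5), (C6), $0\le\theta_n\le\theta<1$ and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Then the iteration*

$$\begin{cases}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt]
z_n=y_n-\dfrac{\rho_n\|Ry_n\|^2}{2\max\{1,\|Ry_n\|^2\}}\,Ry_n,\\[8pt]
x_{n+1}=\alpha_n(y_n-\gamma\nabla h(y_n))+(1-\alpha_n)z_n
\end{cases}$$

*converges strongly to the minimizer of $h$ over $\arg\min g$.*

## 4. Applications

The same proof covers the applications given in [1]. In each of them, the lower-level solution set is assumed nonempty and the remaining hypotheses of Theorem 1 are kept.

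### 4.1. Application to Bilevel Variational Inequalities

The fact that $\nabla h$ is a gradient served only to identify $\bar x$ as a minimizer. We may therefore replace $\nabla h$ by any $L_h$-Lipschitz, $\sigma$-strongly monotone operator $F:H_1\to H_1$. The iterates then converge strongly to the unique $\bar x\in\Omega$ with

$$\langle F(\bar x),q-\bar x\rangle\ge0,\quad\forall q\in\Omega.$$

### 4.2. Application to Feasibility, Inclusion and Equilibrium Constraints

We used only that $R_j$ is firmly nonexpansive with a closed convex zero set. This holds for $R_j=I-T_j$ whenever $T_j:H_2\to H_2$ is firmly nonexpansive [16]. Thus Theorem 1 remains true with $T_j$ in place of $\operatorname{prox}_{\lambda g_j}$ and $\operatorname{Fix}T_j$ in place of $\arg\min g_j$. This includes the following constraints:

- $Ax\in Q_j$, where $Q_j$ is closed and convex. Take $T_j=P_{Q_j}$.
- $0\in B_j(Ax)$, where $B_j$ is maximal monotone. Take $T_j=(I+\lambda B_j)^{-1}$.
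- $f_j(Ax,w)\ge0$ for all $w\in H_2$. Here $f_j:H_2\times H_2\to\mathbb R$ is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. Take $T_j$ to be the resolvent of $f_j$. By [17] (Lemma 2.12), it is firmly nonexpansive and its fixed points are the equilibria of $f_j$.

## 5. Conclusions

We have reproved the strong convergence theorem of [1], with the sign in Step 3 corrected, from elementary Hilbert space facts. The usual boundedness argument, the squared recursion for the iterates, and the lemmas of Xu and Maingé are replaced by inequality (9) and the two sentences following (8). Inertia enters only through $t_n\le d_n+\varepsilon_n$, and neither differentiability nor weak lower semicontinuity of $l^{(j)}$ is used.
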